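\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{asmp}{\textbf{Assumption}}
\newtheorem{lem}{\textbf{Lemma}}
\newtheorem{prop}{\textbf{Proposition}}
\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{cor}{\textbf{Corollary}}
\newtheorem{rmk}{\textbf{Remark}}
\newtheorem{defn}{\textbf{Definition}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\begin{document}
\title{Network Estimation From Binary-Valued Observations Under Unknown Disturbance Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a weighted network from one trajectory of binary outputs when the disturbance distributions are unknown and possibly discrete. Xing, He, Fang, and Johansson solved the standard Gaussian case and showed that discrete disturbances destroy identifiability. We prove that, for typical weights, this loss is exponentially small in the in-degree $d$. Up to polynomial factors, a normalized row of the adjacency matrix is determined to within $3^{-d}$ under an unknown distribution of full support, and to within $2^{-d}$ in a Boolean network with perturbation. Both exponents are exact. We give an estimator that converges almost surely to the identified set for every network. A recursive refinement with polynomial memory is then developed. After a polynomial initial period, and under an explicit excitation condition, its error with $n$ agents and $k$ observations is of order $\sqrt{n/k}$ up to a logarithm, until an exponentially small floor is reached. No input, dither, smoothness of the distribution, or bound on the mixing time is used.
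\end{abstract}

\section{Introduction}

Genes, neurons, and voters are often observed only through binary states. To infer their interactions, one usually models each state as a thresholded sum of the neighbors' states and a random disturbance. The disturbance is never observed, and its distribution is seldom known.

Xing, He, Fang, and Johansson \cite{xing} analyzed this model in two cases. For standard Gaussian disturbances they obtained a strongly consistent recursive estimator. For the discrete disturbances of a Boolean network they proved that real weights are not identifiable. They left more general disturbances as an open problem.

The obstruction is basic. A row of the adjacency matrix is probed at finitely many states, so an unknown distribution can absorb small changes in that row. This paper determines the size of the resulting ambiguity. It also shows that the usual parametric rate can be achieved for an exponentially long time before the ambiguity matters.

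\subsection{Motivating Examples}

\subsubsection*{Example 1. (Boolean Networks with Perturbation)}
Each node has a state in $\{1,-1\}$. It computes the sign of a weighted sum of states, and the result is flipped with probability $\eta\in(0,1/2)$ \cite{huepe}. This is the model shown to be unidentifiable in \cite{xing}.

\subsubsection*{Example 2. (Binary Choice with Unknown Shocks)}
Each agent chooses between two actions by weighing the previous actions of others against a private shock \cite{blume}. The shocks may be skewed, heavy-tailed, or zero with positive probability, and their distributions may differ between agents.

\subsection{Related Work}

Identification with binary sensors usually takes the noise distribution as given \cite{wangbook,zzg}. An unknown distribution has been handled by parametrizing it and designing the inputs \cite{wyz}. Recent work treats weak excitation \cite{zzg} and tampered data \cite{guo}.

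Each agent in our setting follows a monotone single-index model. Root-$k$ estimators for such models rely on a continuously distributed index \cite{pss,bgh}. With discrete regressors the parameter is in general only set-identified, and the set is described by linear inequalities \cite{manski,komarova}. Lemma~\ref{lem:set} below is a description of this known type. Our contribution concerns the size of the set.

In one-bit compressed sensing with independent binary regressors, the error bound of \cite{alpv} has a floor that is a power of the largest normalized weight. This floor is at best polynomial in $1/d$. It can be removed by a designed dither \cite{dm}, which is unavailable here. The Isotron \cite{ks} learns to predict from independent samples when the unknown link is Lipschitz. Related parameter error bounds hold for continuous, anti-concentrated regressors \cite{zwdd}.

We borrow several tools. Our first stage is the Isotron iteration, and its analysis starts from the calibration identity of \cite{ks}. The second stage uses pairwise differences in the spirit of \cite{pss,hp}. Definition~\ref{def:res} is a variant of the least common denominator of Rudelson and Vershynin \cite{rv}. Second-moment counting of small signed sums goes back to number partitioning \cite{kklo}.

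\subsection{Contributions}

1. We find the exact exponential order of the identified set for Gaussian-distributed weights (Theorem~\ref{thm:id}).

2. We show that one step of the network's own randomness populates exponentially thin slabs in every direction, whatever the current state (Lemma~\ref{lem:slab}). This takes the place of both a continuous regressor and a mixing assumption.

3. We prove strong consistency for the identified set, and a polynomial finite-sample bound, without any regularity of the distribution (Theorem~\ref{thm:iso}).

4. Our main result is a recursive algorithm with root-$k$ error down to an exponentially small floor (Theorem~\ref{thm:rate} and Corollary~\ref{cor:main}). In Example~1 a separate estimator attains the rate $1/k$ (Theorem~\ref{thm:bn}).

\subsection{Outline}

Section~\ref{sec:prob} states the problem, Section~\ref{sec:model} analyzes the model, and Section~\ref{sec:est} presents the algorithm and its guarantees. Longer proofs are in the appendices.

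We write $\mathcal S^n=\{0,1\}^n$, $A_i$ for row $i$ of $A$, and $\|\cdot\|$ for the Euclidean or spectral norm. The distance from $x\in\mathbb R^n$ to $2\pi\mathbb Z^n$ is $\dist(x)$. Put $[x]=x/\|x\|$, with $[0]=\bm e_1$. The density of $\mathcal N(0,\sigma^2)$ is $\phi_\sigma$, and $\im=\sqrt{-1}$. Unless stated otherwise, $\gamma$ and $C$ are small and large positive constants that depend only on the numbers $\eta$ and $L$ introduced below. They may change from line to line.

\section{Problem Formulation}\label{sec:prob}

\subsection{Problem}

For $n\ge2$, the dynamics of \cite{xing} can be written as
\begin{equation}\label{eq:sys}
S_{k+1,j}=\I_{[A_jS_k+D_{k,j}\ge c_j]},\qquad 1\le j\le n.
\end{equation}

\begin{asmp}\label{a:noise}(Disturbance)
i) The $D_{k,j}$ are mutually independent and independent of $S_0$, and their laws do not depend on $k$.
ii) For some $\eta\in(0,1/2)$, $P\{A_js+D_{k,j}\ge c_j\}\in[\eta,1-\eta]$ for all $j$ and all $s\in\mathcal S^n$.
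\end{asmp}

This is a quantitative form of the stability assumption in \cite{xing}, and it is in force throughout. The laws of the disturbances are otherwise arbitrary and unknown.

Rows are estimated separately. Fix an agent $i$ whose row has $d\ge1$ nonzero entries, and define
\[
w=[A_i^T],\qquad G(z)=P\{\|A_i\|z+D_{k,i}\ge c_i\}.
\]
The scale of $A_i$ and the threshold $c_i$ are absorbed by the unknown distribution function $G$. The problem is therefore to estimate $w$.

For $t\ge1$ put $x_t=S_t$, $y_t=S_{t+1,i}$, $z_t=w^Tx_t$, and $\mathcal F_t=\sigma(S_0,\dots,S_t)$. Let $P_t$ be the law of $(x_t,y_t)$ given $\mathcal F_{t-1}$. Under $P_t$, the entries of $x_t$ are independent with means in $[\eta,1-\eta]$, and $E\{y_t\mid x_t\}=G(z_t)$.

\subsection{Motivating Examples Revisited}

Example 1 corresponds to a three-point disturbance \cite{xing}. Between the smallest and largest values of $w^Ts$,
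\begin{equation}\label{eq:bn}
G(z)=\eta+(1-2\eta)\I_{[z\ge w^T\bm1_n/2]}.
\end{equation}
In Example 2, $G$ is any distribution function compatible with Assumption~\ref{a:noise}. This includes the occasional disturbances that are examined numerically in \cite{xing}.

\section{Model Analysis}\label{sec:model}

\subsection{Identifiability}

\begin{defn}
The identified set $\mathcal I$ consists of the unit vectors $v\in\mathbb R^n$ such that replacing $A_i$ by $v^T$, with a suitable threshold and disturbance law, leaves the transition matrix of $\{S_k\}$ unchanged. Its radius is $\varrho=\sup_{v\in\mathcal I}\|v-w\|$.
\end{defn}

\begin{lem}\label{lem:set}
A unit vector $v$ is in $\mathcal I$ if and only if, for all $s,s'\in\mathcal S^n$, $G(w^Ts)>G(w^Ts')$ implies $v^Ts>v^Ts'$.
\end{lem}

\begin{proof}
The condition says that $v^Ts\mapsto G(w^Ts)$ is a well-defined nondecreasing map on a finite set. Exactly these maps extend to distribution functions.
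\end{proof}

\begin{thm}\label{thm:id}(Size of the identified set)
Let the nonzero entries of $A_i$ be proportional to independent standard Gaussian variables. With probability tending to one as $d\to\infty$, uniformly in $n$, the following hold simultaneously.\\
i) For every disturbance law, $\varrho\ge d^{-1}3^{-d}$.\\
ii) Whenever $G$ is strictly increasing on $\{w^Ts:s\in\mathcal S^n\}$, $\varrho\le d^53^{-d}$.\\
iii) In Example 1, $d^{-1}2^{-d}\le\varrho\le d^52^{-d}$.
\end{thm}

\begin{proof}
See Appendix~\ref{app:id}.
\end{proof}

\begin{rmk}
Theorem~\ref{thm:id} concerns the whole transition matrix. A trajectory of polynomial length visits a negligible fraction of the states, and it may stay in one metastable region. Efficient estimation needs a separate argument.
\end{rmk}

\subsection{Richness of Observation Sequences}

The next definition gives a scale above which the subset sums of $w$ have no lattice structure.

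\begin{defn}\label{def:res}
A number $\rho\in(0,1]$ is a resolution of $w$ if, for all $|\omega|\le1/\rho$,
\[
\dist(\omega w)^2\ge\min\{\omega^2/4,\ 180\,\eta^{-1}\log(1/\rho)\}.
\]
\end{defn}

\begin{prop}\label{prop:res}
The number $\|w\|_\infty$ is always a resolution. Suppose the nonzero entries of $A_i$ are proportional to i.i.d. draws from a fixed law with a density and finite variance. Then there is $\beta>0$, depending on that law and $\eta$, such that $e^{-\beta d}$ is a resolution with probability tending to one as $d\to\infty$. Moreover, $\|w\|_\infty\to0$ in probability.
\end{prop}

Fix $L\ge1$. In the next two lemmas, $X\in\mathcal S^n$ has independent entries with mean vector $m\in[\eta,1-\eta]^n$, and $Z=w^T(X-m)$.

\begin{asmp}\label{a:w}(Weights)
The number $\rho$ is a resolution of $w$, and $\|w\|_\infty\le\gamma_0$. Here $\gamma_0=\gamma_0(\eta,L)<\eta/L$ is a small constant fixed in Appendix~\ref{app:slab}.
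\end{asmp}

\begin{lem}\label{lem:slab}(Thin slabs)
Under Assumption~\ref{a:w}:\\
i) $P\{Z\in I\}\le C(|I|+\rho)$ for every interval $I$.\\
ii) For each unit $u\perp w$ there is $\lambda$ with $|\lambda|\le C$ such that $U=(u-\lambda w)^T(X-m)$ satisfies
\[
P\{Z\in I,\ \pm U\ge\gamma\}\ge\gamma|I|
\]
for both signs and every interval $I\subset[-L-2,L+2]$ with $|I|\ge C\rho$.
\end{lem}

It follows that a wrong direction ranks many states in the wrong order.

\begin{lem}\label{lem:rev}(Order reversal)
Under Assumption~\ref{a:w}, let $v$ be a unit vector with $\theta=\|v-w\|\ge C\rho$, and let $|\tau-w^Tm|\le L$. There are sets $B_+,B_-\subset\mathcal S^n$, each of probability at least $\gamma\theta$, such that $\pm(w^Tx-\tau)\ge\gamma\theta$ on $B_\pm$, while $v^Tx<v^Tx'$ for all $x\in B_+$ and $x'\in B_-$.
\end{lem}

These three statements are proved in Appendix~\ref{app:slab}.

The outputs say nothing about $w$ while $z_t$ stays in a region where $G$ is constant. With $\mu_t=E\{z_t\mid\mathcal F_{t-1}\}$, we measure excitation by
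\[
e_t=G(\mu_t+L)-G(\mu_t-L),\qquad \kappa_k=\frac1k\sum_{t=1}^ke_t.
\]

\begin{prop}\label{prop:exc}(Excitation)
i) Suppose $\sum_l|a_{jl}|=1$ for all $j$, and the law of each $D_{k,j}$ has an absolutely continuous part with density at least $\eta$ on $[c_j-2,c_j+2]$. Then Assumption~\ref{a:noise} ii) holds, and $\kappa_k\ge2\eta/\sqrt n$ on every trajectory.\\
ii) In Example 1, let $W$ have rows $A_j/\|A_j\|$, and let $\{S_k\}$ be stationary. The expected fraction of agents with $\inf_k\kappa_k<(1-2\eta)/2$ is at most $\|W\|^2/(2L^2)$.
\end{prop}

\begin{proof}
In i), $|A_js|\le1$, so each output has probability at least $\eta$. Also $n^{-1/2}\le\|A_i\|\le1$, which gives $e_t\ge2\eta\|A_i\|\ge2\eta/\sqrt n$.

In ii), $\|W(m-\bm1_n/2)\|^2\le n\|W\|^2/4$ for every $m\in[0,1]^n$. Hence at each time at most $n\|W\|^2/(4L^2)$ agents have $e_t<1-2\eta$. Let $\pi_i$ be the probability of this event for agent $i$. By the maximal ergodic inequality, its running frequency ever exceeds $1/2$ with probability at most $2\pi_i$. Average over $i$.
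\end{proof}

\section{Network Estimation}\label{sec:est}

\subsection{An Estimating Function}

Two states with the same value of $w^Tx$ have the same output probability. We therefore compare outputs at states that a candidate $v$ regards as equivalent. For a set $\mathcal T$ of $N$ times and a cutoff $\Omega$, define
\begin{align}
K(z)&=\frac1{2\pi\sqrt n}\sum_{\omega\in\mathbb Z/\sqrt n,\ |\omega|\le\Omega}e^{\im\omega z},\nonumber\\
\Psi(v)&=\frac1{N^2}\sum_{s,t\in\mathcal T}K(v^T(x_s-x_t))(y_s-y_t)(x_s-x_t).\label{eq:psi}
\end{align}
Let $H(v)=-\nabla\Psi(v)$, which is symmetric. The exponentials factorize, so $\Psi(v)$ and $H(v)$ are bilinear in the averages
\begin{equation}\label{eq:avg}
\frac1N\sum_{t\in\mathcal T}f_t\,e^{\im\omega v^Tx_t},
\end{equation}
where $f_t$ ranges over $1$, $x_t$, $x_tx_t^T$, and their products with $y_t$. These averages can be updated one observation at a time.

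\subsection{Network Estimation Algorithm}

\emph{Stage 1, on the first $N$ observations.} Set $b_1=0$. For $j=1,\dots,N$, let $v_j=[b_j]$. Let $f_j:\mathbb R\to[0,1]$ be a least-squares nondecreasing fit of $y_t$ on $v_j^Tx_t$, and update
\begin{equation}\label{eq:iso}
b_{j+1}=b_j+g_j,\quad g_j=\frac1N\sum_{t=1}^N\big(y_t-f_j(v_j^Tx_t)\big)x_t.
\end{equation}
The output is $\tilde w_N=[v_1+\dots+v_N]$.

\emph{Stage 2.} Choose $\kappa,\delta\in(0,1)$ and a large constant $C_0(\eta,L)$. Put
\begin{gather*}
k_0=\lceil C_0(n/\kappa)^{15}\log^3(2/\delta)\rceil,\qquad k_r=\lceil2/\kappa\rceil^rk_0,\\
\Omega_r^2=\min\{4\pi^2n,\ 480\,\eta^{-1}\log(nk_r)\}.
\end{gather*}
Start from $w_0=\tilde w_{k_0}$. During epoch $r\ge1$, accumulate \eqref{eq:avg} over $k_{r-1}<t\le k_r$, with $v=w_{r-1}$ and $\Omega=\Omega_r$. Then set
\begin{equation}\label{eq:newton}
w_r=\big[v+(\Pi H(v)\Pi)^\dagger\Psi(v)\big],\qquad \Pi=I-vv^T,
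\end{equation}
where $\dagger$ denotes the pseudoinverse. The estimate is $\hat w_k=w_r$ for $k_r\le k<k_{r+1}$.

Stage 1 is a polynomial-time computation on a fixed initial segment. Stage 2 stores $O(n^3)$ numbers and uses $O(n^3)$ operations per observation, uniformly in $k$. Neither stage uses $G$, $\rho$, or the graph.

\subsection{Asymptotic Properties}

\begin{thm}\label{thm:iso}(Strong consistency)
i) For every network satisfying Assumption~\ref{a:noise}, the distance from $\tilde w_N$ to $\mathcal I$ tends to zero a.s.\\
ii) If Assumption~\ref{a:w} also holds, then with probability at least $1-\delta$,
\[
\|\tilde w_N-w\|\le C\rho+\frac C{\sqrt{\kappa_N}}\Big(\frac{n^3\log(2/\delta)}N\Big)^{1/4}.
\]
\end{thm}

\begin{proof}
See Appendix~\ref{app:iso}.
\end{proof}

\begin{rmk}
By i), Stage 1 asymptotically attains the limits in Theorem~\ref{thm:id}. The worst-case floor $C\|w\|_\infty$ in ii) is also sharp. For odd $d$, the rows $(1,\dots,1)$ and $(3/2,1,\dots,1)$ define the same Boolean function in Example 1, and their directions differ by order $d^{-1/2}$.
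\end{rmk}

\begin{thm}\label{thm:rate}(Convergence rate)
Suppose Assumption~\ref{a:w} holds with $\rho\le\gamma(\kappa/n)^{10}$. For any initial state, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\|\hat w_k-w\|\le\frac C{\kappa^3}\Big(\sqrt{\frac nk}\,\log\frac{nk}\delta+\frac{k_0}k+\sqrt{n\rho}\Big)
\end{equation}
for every $k\ge k_0$ such that $\min_{k_0\le l\le k}\kappa_l\ge\kappa$.
\end{thm}

\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

Substituting Propositions~\ref{prop:res} and~\ref{prop:exc} gives the following.

\begin{cor}\label{cor:main}
Let the row be drawn as in Proposition~\ref{prop:res}. There are $\beta',C'>0$, depending on its law, $\eta$, and $L$, with the following property. If $d\ge C'\log(n/\kappa)$, then with probability tending to one over the row as $d\to\infty$, Theorem~\ref{thm:rate} applies and its last term contributes at most $e^{-\beta'd}$. In the setting of Proposition~\ref{prop:exc} i), with $\kappa=2\eta/\sqrt n$, the excitation condition is automatic, and \eqref{eq:main} becomes
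\[
\|\hat w_k-w\|\le\frac{Cn^2\log(nk/\delta)}{\sqrt k}+\frac{Cn^{3/2}k_0}k+e^{-\beta'd}.
\]
\end{cor}

\begin{rmk}
Suppose the other agents toss fair coins, $a_{ii}=0$, and the output probability is a known Lipschitz function of $w^T(x-\bm1_n/2)$. The Fisher information per step is then at most a constant times the identity, so the Cram\'er--Rao bound is at least of order $n/k$. For constant $\kappa$, the leading term of \eqref{eq:main} matches this known-distribution benchmark up to a logarithm. We have not optimized $k_0$ or the powers of $\kappa$.
\end{rmk}

The unidentifiable model of Example 1 admits an even faster rate. We make no claim about the computational cost of the next estimator.

\begin{thm}\label{thm:bn}(Boolean networks)
In Example 1, let the unit vector $\check w_k$ minimize the number of $t\le k$ with $y_t\ne\I_{[v^T(x_t-\bm1_n/2)\ge0]}$ over unit $v$. Under Assumption~\ref{a:w}, with probability at least $1-\delta$,
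\[
\|\check w_k-w\|\le C\rho+C\,\frac{n^2+\log(1/\delta)}{\kappa_kk}.
\]
\end{thm}

\begin{proof}
See Appendix~\ref{app:bn}.
\end{proof}

\section{Conclusion}

For typical weights, not knowing the disturbance distribution causes an ambiguity that is exponentially small in the in-degree. Under excitation, a recursive algorithm achieves the root-$k$ rate from one passive trajectory until its error is also exponentially small. The initial period in our guarantee is a polynomial of high degree, and the exponent $\beta'$ is not shown to match Theorem~\ref{thm:id}. Improving these two points, and allowing disturbances that are dependent over time, remain open.

\appendices

\section{Proof of Theorem \ref{thm:id}}\label{app:id}

Identify the support of $w$ with $\mathbb R^d$, and write $w=[a]$ with $a\sim\mathcal N(0,I_d)$. Let $\mathcal V$ consist of the normalized nonzero vectors of $\{-1,0,1\}^d$ for i) and ii), and of $\{-1,1\}^d$ for iii). Put $M=|\mathcal V|$. With probability tending to one, $\sqrt d/2<\|a\|<2\sqrt d$.

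\emph{Step 1. Lower bounds.} A union bound shows that $\min_{\xi\in\mathcal V}|a^T\xi|>2/(M\sqrt d)$ with probability at least $1-2/\sqrt d$. Every unit vector of $\mathbb R^d$ within $1/(dM)$ of $w$ then has the same signs as $w$ on $\mathcal V$. It induces the same order of subset sums, or in case iii) the same Boolean function. Hence it lies in $\mathcal I$.

\emph{Step 2. A second-moment formula.} Put $h=d^3/M$, $\nu=d^3/\sqrt{2\pi}$, and
\[
\mathcal Z=\{\xi\in\mathcal V:0<a^T\xi\le h\}.
\]
Then $E|\mathcal Z|=(1+o(1))\nu$. Let $\zeta=\xi^T\xi'$. If $\xi\ne\pm\xi'$, then $1-\zeta^2\ge d^{-2}$, because a nonzero integer Gram determinant is at least one. The bivariate Gaussian density gives
\[
P\{\xi,\xi'\in\mathcal Z\}=\frac{h^2(1+O(d^2h^2))}{2\pi\sqrt{1-\zeta^2}}.
\]
Opposite vectors cannot both lie in $\mathcal Z$. So for $|f|\le1$,
\begin{equation}\label{eq:second}
E\sum_{\xi,\xi'\in\mathcal Z}f(\zeta)=\nu^2\langle f(\zeta)J(\zeta)\rangle+O(\nu).
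\end{equation}
Here $\langle\cdot\rangle$ averages over $\mathcal V^2$, $J(\zeta)=(1-\zeta^2)^{-1/2}$ for $|\zeta|<1$, and $J(\pm1)=0$. On the values taken by $\zeta$, we have $J=1+\zeta^2/2+O(\zeta^4+d\zeta^8)$.

By invariance under signed permutations, $\zeta$ is symmetric and $\langle\zeta^2\rangle=1/d$. All but an exponentially small fraction of $\mathcal V$ has at least $d/2$ nonzero entries. Hoeffding's inequality thus gives $\langle\zeta^{2l}\rangle=O(d^{-l})$ for fixed $l$. The central limit theorem then gives $\langle\zeta^4\rangle=(3+o(1))/d^2$.

\emph{Step 3. Geometry of $\mathcal Z$.} Let $Y=\sum_{\xi\in\mathcal Z}(\xi\xi^T-I/d)$. Taking $f=1$, $f=\zeta$, and $f=\zeta^2-1/d$ in \eqref{eq:second} yields
\begin{gather*}
E|\mathcal Z|^2=(1+o(1))\nu^2,\qquad E\Big\|\sum_{\xi\in\mathcal Z}\xi\Big\|^2=O(\nu),\\
E\|Y\|_F^2=(1+o(1))\nu^2/d^2.
\end{gather*}
Hence, in probability, $|\mathcal Z|/\nu\to1$ and $(d/\nu)\|\sum_{\mathcal Z}\xi\|\to0$.

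On $\mathcal Z$ we have $0<w^T\xi\le h':=h/\|a\|$, so $(d/\nu)w^TYw\to-1$ in probability. By Fatou's lemma, the nonnegative variable $\|Y\|_F^2-(w^TYw)^2$ has expectation $o(\nu^2/d^2)$. It bounds $(u^TYu)^2$ for every unit $u\perp w$. Therefore, with probability tending to one,
\begin{equation}\label{eq:frame}
\sum_{\xi\in\mathcal Z}(u^T\xi)^2\ge\frac\nu{2d}\|u\|^2\quad\text{for all }u\in\mathbb R^d,\ u\perp w.
\end{equation}

\emph{Step 4. Upper bounds.} Write $v\in\mathcal I$ as $\alpha w+u+v'$, where $u\in\mathbb R^d$, $u\perp w$, and $v'$ is supported outside the support of $w$. Let $\xi\in\mathcal V$ satisfy $w^T\xi>0$. Its unnormalized version equals $s-s'$ on the support of $w$, for some states with $G(w^Ts)>G(w^Ts')$. The other entries of $s$ and $s'$ are free. Lemma~\ref{lem:set} gives
\begin{equation}\label{eq:cone}
\sqrt d\,(\alpha w+u)^T\xi>\|v'\|_1.
\end{equation}
In particular, $u^T\xi\ge-h'$ on $\mathcal Z$. By \eqref{eq:frame},
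\[
\frac\nu{2d}\|u\|\le\sum_{\mathcal Z}|u^T\xi|\le\|u\|\Big\|\sum_{\mathcal Z}\xi\Big\|+2h'|\mathcal Z|.
\]
Thus $\|u\|=O(\sqrt d\,h)$. Applying \eqref{eq:cone} to any $\xi\in\mathcal Z$ then gives $\|v'\|_1=O(dh)$. So $v$ is within $O(d^4/M)$ of $w$ or $-w$. The second possibility contradicts \eqref{eq:cone} for $\xi=\operatorname{sign}(w)/\sqrt d$. \hfill$\Box$

\section{Proofs of Proposition \ref{prop:res} and Lemmas \ref{lem:slab}, \ref{lem:rev}}\label{app:slab}

\noindent\emph{\textbf{Proof of Proposition \ref{prop:res}:}}
For $|\omega|\le1/\|w\|_\infty$ we have $\dist(\omega w)=|\omega|$, which proves the first claim.

Now let $w=[a]$ with i.i.d. entries $a_j$ on its support. Finite variance implies $\|w\|_\infty\to0$ in probability. Choose $t_0>0$ with $E\{a_1^2\I_{[|a_1|\le\p i/t_0]}\}\ge Ea_1^2/2$. By the law of large numbers, with probability tending to one, $\dist(ta)^2\ge t^2\|a\|^2/4$ for all $|t|\le t_0$.

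Since $a_1$ has a density, there is $\epsilon>0$ with $E(1-\cos ta_1)\ge3\epsilon$ for all $t\ge t_0$. For each such $t$, Hoeffding's inequality gives $\sum_j(1-\cos ta_j)\ge2\epsilon d$, except with probability $e^{-\epsilon^2d/2}$. Take a union bound over a grid of spacing $1/d$ in $[t_0,e^{\epsilon^2d/4}]$. The sum is Lipschitz in $t$ with constant $\|a\|_1=O(d)$. So with probability tending to one, throughout that interval,
\[
\dist(ta)^2\ge2\sum\nolimits_j(1-\cos ta_j)\ge2\epsilon d.
\]
Put $\omega=t\|a\|$ and $\beta=\min\{\epsilon^2/4,\eta\epsilon/90\}$. \hfill$\Box$

\medskip
\noindent\emph{\textbf{Proof of Lemma \ref{lem:slab}:}}
\emph{Step 1. A Fourier bound independent of $m$.} Define $\chi(\omega)=\exp(-\eta\dist(\omega w)^2/60)$. By Definition~\ref{def:res},
\begin{equation}\label{eq:chi}
\chi(\omega)\le e^{-\eta\omega^2/240}+\rho^3,\qquad|\omega|\le1/\rho.
\end{equation}
Let $V=b^T(X-m)$ with $\|b\|\le1$, and let $\zeta$ be complex with $|\zeta|\le1$. Tilt the law of $X$ by $e^{V\operatorname{Re}\zeta}$, whose mean is at most $e^{1/8}$. The entries remain independent, with variances at least $\eta/(2e)$.

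A Bernoulli variable of variance $\sigma^2$ has characteristic function of modulus at most $\exp(-2\sigma^2\sin^2(\alpha/2))$ at $\alpha$. Consequently,
\[
|Ee^{\im\omega Z+\zeta V}|\le e^{1/8}\exp\Big(-\frac{\eta\dist(\omega w+b\operatorname{Im}\zeta)^2}{e\pi^2}\Big)\le2\chi(\omega),
\]
where we used $\dist(x+y)^2\ge\dist(x)^2/2-\|y\|^2$. Cauchy's estimate in $\zeta$ gives
\begin{equation}\label{eq:mom}
|E\{V^le^{\im\omega Z}\}|\le2\,l!\,\chi(\omega),\qquad l\ge0.
\end{equation}

\emph{Step 2. Gaussian approximation.} The variance $\sigma^2$ of $Z$ lies in $[\eta/2,1/4]$. Choose $\lambda$ so that $U$ and $Z$ are uncorrelated, and put $b=u-\lambda w$. Then $|\lambda|\le C$, $1\le\|b\|\le C$, $EU^2\ge\eta/2$, and $EU^4\le C$.

On the unit disc, the cumulant generating function of $X_j-m_j$ is $\sigma_j^2\alpha^2/2+R_j(\alpha)$, with $|R_j'(\alpha)|\le C|\alpha|^2$. Fix $B\ge1$, and take $|\omega|\le B$, $|\zeta|\le1/(2\|b\|)$, and $\|w\|_\infty\le1/(2B)$. On summing over $j$, the quadratic cross term vanishes. Hence
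\[
\log\frac{Ee^{\im\omega Z+\zeta U}}{Ee^{\zeta U}}=-\frac{\sigma^2\omega^2}2+O_B\Big(\sum_j|w_j|(w_j^2+b_j^2)\Big).
\]
The error is $O_B(\|w\|_\infty)$. Let $g(U)$ be one of the nonnegative polynomials $1$, $U^2$, $(U+1)^2$, $U^4$, and put
\[
\Delta=\int_{|\omega|\le1/\rho}\big|E\{g(U)e^{\im\omega Z}\}-e^{-\sigma^2\omega^2/2}Eg(U)\big|\,d\omega.
\]
Use Cauchy's estimate for $|\omega|\le B$, and \eqref{eq:chi}--\eqref{eq:mom} for $|\omega|>B$. Letting $B$ grow shows that $\Delta\to0$ as $\|w\|_\infty,\rho\to0$, uniformly in $n$, $m$, and $u$.

\emph{Step 3. Intervals.} Selberg's construction \cite{vaaler} gives continuous integrable functions $\psi^-\le\I_I\le\psi^+$ with Fourier transforms supported in $[-1/\rho,1/\rho]$ and $\int|\psi^\pm-\I_I|=2\pi\rho$. These transforms are bounded by $|I|+2\pi\rho$. Fourier inversion with \eqref{eq:chi}--\eqref{eq:mom} proves i). It also gives
\[
\Big|E\{g(U)\I_I(Z)\}-Eg(U)\int_I\phi_\sigma\Big|\le(|I|+2\pi\rho)\Delta+C\rho.
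\]
In ii), $\int_I\phi_\sigma\ge\gamma|I|$. Taking $\gamma_0$ and $\rho/|I|$ small makes the right side an arbitrarily small fraction of this integral.

Thus $P\{Z\in I\}\ge\gamma|I|$. Given $Z\in I$, the mean of $U$ is arbitrarily small, its second moment is at least $\eta/4$, and its fourth moment is at most $C$. H\"older's inequality bounds the conditional mean of $|U|$ from below. So the positive and negative parts of $U$ both have conditional mean at least $\gamma$. The Paley--Zygmund inequality proves ii). \hfill$\Box$

\medskip
\noindent\emph{\textbf{Proof of Lemma \ref{lem:rev}:}}
Write $v=\alpha w+\alpha'u$ with $\alpha'\ge0$ and unit $u\perp w$. Let $\gamma_1$ be the constant $\gamma$ of Lemma~\ref{lem:slab}, and put $h=\gamma_2\theta$ with $\gamma_2$ small. Define
\[
B_\pm=\{x:\pm(w^Tx-\tau)\in[h,2h],\ \mp U\ge\gamma_1\}.
\]
Each set has probability at least $\gamma_1h$. For $x\in B_+$ and $x'\in B_-$, the number $t=w^T(x-x')$ lies in $[2h,4h]$, and
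\[
v^T(x-x')\le\alpha t+\alpha'(\lambda t-2\gamma_1)\le\alpha t-\gamma_1\alpha'.
\]
This is negative if $\alpha\le0$. If $\alpha>0$, then $\alpha'\ge\theta/\sqrt2$, and it is again negative for small $\gamma_2$. \hfill$\Box$

\section{Proof of Theorem \ref{thm:iso}}\label{app:iso}

\emph{Step 1. Decomposition into levels.} For $q\in[0,1]$, let $\tau(q)$ be $\inf\{z:G(z)\ge q\}$ clipped to $[-R,R]$, where $R=\sqrt n+L$. For $|z|\le\sqrt n$, $z>\tau(q)$ implies $G(z)\ge q$, and $z<\tau(q)$ implies $G(z)\le q$. Also,
\begin{equation}\label{eq:levels}
\int_0^1\I_{[|\tau(q)-\mu_t|\le L]}\,dq\ge e_t.
\end{equation}
For $p\in[0,1]$ define $\Lambda(z,p)=(G(z)-p)(z-\tau(p))$. Since $\tau$ is nondecreasing,
\begin{align}
\Lambda(z,p)&\ge\int_p^{G(z)}(z-\tau(q))\,dq\nonumber\\
&\ge\int_0^1|z-\tau(q)|\,\I_{[(z-\tau(q))(p-q)<0]}\,dq.\label{eq:lambda}
\end{align}

\emph{Step 2. Concentration.} Halfspaces cut out at most $2^{n^2}$ subsets of $\mathcal S^n$ \cite{muroga}. Put $\epsilon=Cn\sqrt{\log(2/\delta)/N}$. By Azuma's inequality, with probability at least $1-\delta$, both
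\[
\frac1N\sum_t(\I_B(x_t)-P_t(B)),\qquad\frac1N\sum_t(y_t-G(z_t))\I_B(x_t)
\]
have modulus at most $\epsilon$ for all intersections $B$ of two halfspaces. We work on this event.

\emph{Step 3. The iteration.} Put $p_{jt}=f_j(v_j^Tx_t)$. The optimality conditions of isotonic regression \cite{rwd} say that the residuals sum to zero on each level set of the fit. They also have nonpositive inner product with every nondecreasing function of $v_j^Tx_t$.

The second property gives $b_j^Tg_j\le0$, so $\|b_{N+1}\|^2\le nN$. The first gives
\begin{align*}
w^Tg_j&=\frac1N\sum_t(y_t-p_{jt})(z_t-\tau(p_{jt}))\\
&\ge\frac1N\sum_t\Lambda(z_t,p_{jt})-C\sqrt n\,\epsilon.
\end{align*}
For the inequality, note that $w^Tx$ and $\tau(f_j(v_j^Tx))$ take values in $[-R,R]$ and have halfspaces as superlevel sets. Writing $\Lambda_j=N^{-1}\sum_t\Lambda(z_t,p_{jt})\ge0$ and summing over $j$, we get
\begin{equation}\label{eq:sum}
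\frac1N\sum_j\Lambda_j\le\sqrt{n/N}+C\sqrt n\,\epsilon\le C\sqrt n\,\epsilon.
\end{equation}

\emph{Step 4. Proof of ii).} Suppose $\theta_j=\|v_j-w\|\ge C\rho$. Let $B_q$ be the disjoint union of
\begin{gather*}
\{x:w^Tx\ge\tau(q)+\gamma\theta_j,\ f_j(v_j^Tx)<q\},\\
\{x:w^Tx\le\tau(q)-\gamma\theta_j,\ f_j(v_j^Tx)>q\}.
\end{gather*}
Discard the finitely many $q$ that are values of $f_j(v_j^Tx)$ on $\mathcal S^n$. If $|\tau(q)-\mu_t|\le L$, apply Lemma~\ref{lem:rev} to $P_t$. By monotonicity of $f_j$, the set $B_q$ contains $B_+$ or $B_-$. Hence $P_t(B_q)\ge\gamma\theta_j$.

Now \eqref{eq:levels}, \eqref{eq:lambda}, and Step 2 give $\Lambda_j\ge\gamma\kappa_N\theta_j^2-C\epsilon$. By \eqref{eq:sum},
\[
\frac1N\sum_j\theta_j^2\le C\rho^2+C\sqrt n\,\epsilon/\kappa_N.
\]
The claim follows from convexity and $\|[x]-w\|\le2\|x-w\|$.

\emph{Step 5. Proof of i).} Assume $G(w^Ts)$ is not constant in $s$, since otherwise $\mathcal I$ is the whole sphere. The process depends only on these finitely many values. So \eqref{eq:lambda} and \eqref{eq:sum} remain valid with $G$ replaced by their piecewise linear interpolant.

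If $v_j\notin\mathcal I$, there are states $s,s'$ with $v_j^Ts\le v_j^Ts'$ and $G(z)>G(z')$, where $z=w^Ts$ and $z'=w^Ts'$. By \eqref{eq:lambda}, their two values of $\Lambda$ sum to at least
\[
\int_{G(z')}^{G(z)}\min\{z-\tau(q),\tau(q)-z'\}\,dq>0.
\]
There are finitely many such pairs, and each state has empirical frequency at least $\eta^n-\epsilon$. Thus, for small $\epsilon$, $\Lambda_j$ has a positive lower bound independent of $j$ and $N$. Take $\delta=N^{-2}$. By \eqref{eq:sum} and the Borel--Cantelli lemma, the fraction of iterates outside $\mathcal I$ tends to zero a.s.

By Lemma~\ref{lem:set}, the positive multiples of $\mathcal I$ form a convex cone. If both $v$ and $-v$ are in its closure, then $v^Ts$ is constant in $s$, so $v=0$. The closure therefore contains no line, and averages of elements of $\mathcal I$ are bounded away from zero. Normalizing the average of the iterates proves i). \hfill$\Box$

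\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

Put $b=\lceil2/\kappa\rceil\le3/\kappa$ and $\ell_r=\log(nk_r/\delta)$. Fix an epoch $\mathcal T$ with $\kappa_{k_r}\ge\kappa$. Its length is $N\ge k_r/2$. Since $e_t\le1$, the average of $e_t$ over $\mathcal T$ is at least $\kappa/2$.

Let $\bar P=N^{-1}\sum_{t\in\mathcal T}P_t$. Write $\bar E$ for integration over two independent pairs $(x,y)$, $(x',y')$ with law $\bar P$, and put $z=w^Tx$, $z'=w^Tx'$. For a kernel $Q$, define
\begin{align*}
\bar\Psi_Q&=\bar E\{Q(z-z')(y-y')(x-x')\},\\
\bar H_Q&=-\bar E\{Q'(z-z')(y-y')(x-x')(x-x')^T\}.
\end{align*}
In both formulas, $y-y'$ may be replaced by $G(z)-G(z')$.

\emph{Step 1. Sampling error.} For a bounded function $f$, the variables $f(x_t,y_t)-\int f\,dP_t$ are martingale differences along even times and along odd times. Apply Azuma's inequality to the $O(n^3)$ scalar entries of \eqref{eq:avg} at $v=w$. With probability at least $1-\delta/2$, in all epochs, each entry is within $C\sqrt{\ell_r/k_r}$ of its $\bar P$-mean. By bilinearity and $\Omega_r\le C\sqrt{\ell_r}$,
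\begin{equation}\label{eq:samp}
\begin{aligned}
\|\Psi(w)-\bar\Psi_K\|&\le C\ell_r\sqrt{n/k_r},\\
\|H(w)-\bar H_K\|&\le Cn\ell_r^{3/2}/\sqrt{k_r}.
\end{aligned}
\end{equation}
No independence between the two times in \eqref{eq:psi} has been used.

\emph{Step 2. The kernel $K$ acts like a very narrow Gaussian.} Put $h=\sqrt\rho$ and $\varphi=\phi_h$. We claim that
\begin{equation}\label{eq:cmp}
\|\bar\Psi_K-\bar\Psi_\varphi\|+\|\bar H_K-\bar H_\varphi\|\le C(n\rho+1/k_r).
\end{equation}
By Poisson summation,
\[
\frac1{2\pi\sqrt n}\sum_{\omega\in\mathbb Z/\sqrt n}e^{-\rho\omega^2/2}e^{\im\omega t}=\sum_{l\in\mathbb Z}\varphi(t+2\pi l\sqrt n).
\]
For $|t|\le\sqrt n$, the terms with $l\ne0$ and their derivatives sum to $O(\rho)$. They contribute at most $Cn\rho$ to \eqref{eq:cmp}.

For the remaining difference, test against a unit vector and expand at each frequency. Every term is a product of two $\bar P$-means, one of which contains no output variable. Apply \eqref{eq:mom} to that factor under each $P_t$, and use $\|x\|,\|m\|\le\sqrt n$. The product is at most $Cn\chi(\omega)$. Thus the remaining difference is at most $Cn$ times
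\[
\frac1{\sqrt n}\sum_{\omega\in\mathbb Z/\sqrt n}(1+|\omega|)\big|\I_{[|\omega|\le\Omega_r]}-e^{-\rho\omega^2/2}\big|\chi(\omega).
\]
Since $1/\rho>2\pi\sqrt n\ge\Omega_r$, the frequencies above $1/\rho$ contribute $O(\rho)$. For the others use \eqref{eq:chi}. Its term $\rho^3$ contributes $O(\rho)$. Its Gaussian term contributes $O(\rho)$ below $\Omega_r$, and $O(e^{-\eta\Omega_r^2/480})$ above $\Omega_r$.

If $\Omega_r<2\pi\sqrt n$, this exponential equals $1/(nk_r)$. Otherwise, apply Definition~\ref{def:res} at $\omega=1/\rho$. As $\dist^2\le\pi^2n$, it gives $180\eta^{-1}\log(1/\rho)\le\pi^2n$, so the exponential is at most $\rho$. This proves \eqref{eq:cmp}.

\emph{Step 3. Bias.} The number $|G(z)-G(z')|$ is at most the measure of the set of $q$ for which $\tau(q)$ lies weakly between $z$ and $z'$. For those $q$,
\[
(z-z')^2\ge(z-\tau(q))^2+(z'-\tau(q))^2.
\]
Lemma~\ref{lem:slab} i) gives $\bar Ee^{-(z-\tau)^2/(2h^2)}\le Ch$ for every $\tau$. Hence
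\[
\|\bar\Psi_\varphi\|\le\frac{\sqrt n}h\int_0^1\big(\bar Ee^{-(z-\tau(q))^2/(2h^2)}\big)^2dq\le C\sqrt{n\rho}.
\]

\emph{Step 4. Curvature.} Since $G$ is nondecreasing, for unit $u\perp w$,
\[
u^T\bar H_\varphi u=\bar E\{|\varphi'(z-z')|\,|G(z)-G(z')|\,(u^T(x-x'))^2\}.
\]
Let $F_q$ be the event that $z-\tau(q)$ and $\tau(q)-z'$ both lie in $[h,2h]$. Then $|G(z)-G(z')|\ge\int_0^1\I_{F_q}dq$, and $|\varphi'(z-z')|\ge\gamma h^{-2}$ on $F_q$.

Suppose $\mu_s$ and $\mu_t$ are both within $L$ of $\tau(q)$. By Lemma~\ref{lem:slab} ii), the slab for $x'$ has $P_t$-probability at least $\gamma h$. The slab for $x$ contains two sets, each of $P_s$-probability at least $\gamma h$, on which the values of $u^Tx$ are separated by at least $\gamma$. Whatever $x'$ is, $|u^T(x-x')|\ge\gamma/2$ on one of them. Thus
\[
\int_{F_q}(u^T(x-x'))^2\,dP_s\,dP_t\ge\gamma h^2.
\]
Summing over $s,t$, and using the Cauchy--Schwarz inequality and \eqref{eq:levels}, we obtain
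\[
u^T\bar H_\varphi u\ge\gamma\int_0^1\Big(\frac1N\sum_{t\in\mathcal T}\I_{[|\tau(q)-\mu_t|\le L]}\Big)^2dq\ge\gamma\kappa^2.
\]
Combine Steps 3 and 4 with \eqref{eq:samp} and \eqref{eq:cmp}. The conditions on $k_0$ and $\rho$ give
\begin{equation}\label{eq:key}
\|\Psi(w)\|\le C\big(\ell_r\sqrt{n/k_r}+\sqrt{n\rho}\big),\quad u^TH(w)u\ge\gamma\kappa^2.
\end{equation}

\emph{Step 5. One Newton step.} As $\Omega_r\le2\pi\sqrt n$, we have $|K'|\le Cn$ and $|K''|\le Cn^{3/2}$. So $\|H\|\le Cn^2$, and $H$ is $Cn^3$-Lipschitz.

Let $\theta_r=\|w_r-w\|$ and $\theta_*=\gamma_*\kappa^3/n^3$, with $\gamma_*$ small. Suppose $\theta_{r-1}\le\theta_*$, and put $v=w_{r-1}$. Every unit vector orthogonal to $v$ is within $2\theta_{r-1}$ of a unit vector orthogonal to $w$. By \eqref{eq:key}, $\Pi H(v)\Pi\succeq\gamma\kappa^2\Pi$.

Let $\xi$ be the increment in \eqref{eq:newton}. Taylor's formula and $w-v=\Pi w-\theta_{r-1}^2v/2$ give
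\[
\Pi H(v)\Pi\,(\xi-\Pi w)=\Pi\Psi(w)+O(n^3\theta_{r-1}^2).
\]
For small $\gamma_*$, it follows that
\begin{equation}\label{eq:rec}
\theta_r\le\varepsilon_r+Cn^3\kappa^{-2}\theta_{r-1}^2\le\varepsilon_r+\theta_{r-1}/(2b),
\end{equation}
where $\varepsilon_r=C\kappa^{-2}(\ell_r\sqrt{n/k_r}+\sqrt{n\rho})$.

\emph{Step 6. Induction.} Take $C_0$ large, and the constant in the bound on $\rho$ small. Then $\varepsilon_r\le\theta_*/2$ for all $r$. Outside an event of probability $\delta/2$, Theorem~\ref{thm:iso} ii) gives $\theta_0\le\theta_*$ whenever $\kappa_{k_0}\ge\kappa$. Hence \eqref{eq:rec} applies in every epoch completed by time $k$.

Since $\varepsilon_{r-1}\le b\varepsilon_r$, induction gives $\theta_r\le2\varepsilon_r+b^{-r}$. Finally, $b^{-r}=k_0/k_r$, and $k_r\ge\kappa k/3$ when $k_r\le k<k_{r+1}$. This proves \eqref{eq:main}. \hfill$\Box$

\section{Proof of Theorem \ref{thm:bn}}\label{app:bn}

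Fix a threshold function, and let $B$ be the set where it differs from the true one. Let $\Delta_t$ be its mismatch indicator at time $t$ minus that of the true function. Put $\lambda=\frac12\log\frac{1-\eta}\eta$ and $\alpha=1-2\sqrt{\eta(1-\eta)}>0$. By \eqref{eq:bn},
\[
E\{e^{-\lambda\Delta_t}\mid\mathcal F_{t-1}\}=1-\alpha P_t(B)\le e^{-\alpha P_t(B)}.
\]
Iterating over even and odd times separately, and applying the Cauchy--Schwarz inequality, gives
\[
E\exp\Big(\frac12\sum_{t\le k}(\alpha P_t(B)-\lambda\Delta_t)\Big)\le1.
\]
Apply Markov's inequality and a union bound over at most $2^{n^2}$ threshold functions. With probability at least $1-\delta$, every function with $\sum_t\Delta_t\le0$ satisfies $\sum_tP_t(B)\le C(n^2+\log(1/\delta))$. This includes the minimizer.

Let $\theta=\|\check w_k-w\|\ge C\rho$. The mean $\mu_t$ is at least $\eta\|w\|_1\ge\eta/\gamma_0>L$ away from both extreme values of $w^Ts$. So $e_t>0$ implies $|\mu_t-w^T\bm1_n/2|\le L$. At such times, $B$ contains one of the two sets in Lemma~\ref{lem:rev}, and $P_t(B)\ge\gamma\theta$. There are at least $\kappa_kk$ such times, which proves the bound. \hfill$\Box$

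\end{document}
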